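# On the minima selected by the drift adjusted learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift adjusted learning rate (DAL) of Rosca et al. (2023) sets the learning rate of gradient descent to $2\|\nabla E\|/\|\nabla^2E\,\nabla E\|$. We ask which minima it can converge to. On a convex quadratic loss it converges to none, because the gradient norm never decreases. For analytic losses this failure becomes a selection principle. From almost every initialization, if DAL converges to a point on a nondegenerate manifold of minima, then that point is stationary for the largest Hessian eigenvalue $\lambda_0$ along the manifold. No eigengap is needed. Conversely, DAL converges to local minimizers of a simple $\lambda_0$ when an explicit coefficient $\beta$ is positive, with excess loss asymptotic to $\lambda_0/(4\beta t)$. It thus finds locally flattest minima without noise, a schedule or any hyperparameter. For deep linear networks with an invertible target, its zero-loss limits are almost surely globally flattest. For two layers with scalar input and output we prove global convergence.

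## 1 Introduction

This paper asks where the drift adjusted learning rate takes gradient descent. Rosca et al. (2023) compared their principal flow with the negative gradient flow and identified $\nabla^2E\,\nabla E$ as the quantity that governs discretization drift. DAL chooses each learning rate so that the estimated drift is as large as the update. They showed experimentally that it trains stably, but did not study its convergence.

A constant learning rate $h$ selects minima through a threshold: those with sharpness above $2/h$ repel the iterates (Cohen et al., 2021). DAL cannot have such a threshold, since multiplying the loss by a positive constant leaves its iterates unchanged. We find that it imposes a much stronger condition. Its learning rate tends to exactly $2/\lambda_0$, and it cannot stop while some direction along the minima still lowers $\lambda_0$ to first order.

The closest result for a constant learning rate is the critical regime theorem of MacDonald & Vidal (2026). It requires $h$ to equal $2$ divided by the unknown minimal sharpness. It also requires a Morse–Bott sharpness function and invariant top eigenlines through the flat minima. For analytic losses, DAL needs none of these.

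The paper is organized as follows:

- Section 2 shows that DAL does not converge on convex quadratics, so a model that keeps only the Hessian cannot explain its convergence.
- Section 3 introduces a **modified loss**, whose decrease under DAL is a perfect square plus a fourth-derivative term. We also prove matching $1/t$ bounds on the loss.
- Section 4 contains the main results: necessary conditions for a minimum to be a limit of DAL, and a converse with an exact rate.
- Section 5 applies them to linear networks.

**Notation**: The loss $E:\mathbb R^D\to\mathbb R$ is real analytic and not constant. Its first four derivatives are $g,H,T,Q$, so $T[u,u]$ is a vector and $Q[u^4]=Q[u,u,u,u]$ is a number. The sharpness $\lambda_0$ is the largest eigenvalue of $H$, with unit eigenvector $u_0$. We write $|\cdot|$ for the Euclidean norm, $r=|g|$ and $\hat g=g/r$. For a unit vector $u$, let $s(u)$ be the component of $T[u,u]$ orthogonal to $u$. A superscript $+$ denotes the value after one step.

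## 2 The drift adjusted learning rate

DAL is the iteration
$$\theta^+=F(\theta)=\theta-hg,\qquad h=2/\rho,\qquad \rho=|H\hat g|,$$
defined on $\Omega=\{Hg\neq0\}$. A *run* is an infinite sequence of iterates in $\Omega$. We measure the distance of the gradient from an eigendirection by
$$e=\hat g-H\hat g/\rho,\qquad \delta=|e|\le 2.$$
Since $|\hat g-e|=1$, we have $\hat g\cdot e=\delta^2/2$.

### 2.1 Limitations of the quadratic model

**Proposition 2.1.** If $E$ is quadratic, then $E^+=E-r^2\delta^2/\rho$ and $(r^+)^2=(1+2\delta^2)r^2$. In particular, no run converges.

*Proof.* We have $E^+=E-hr^2+\frac12h^2r^2\,\hat g\cdot H\hat g=E-hr^2\,\hat g\cdot e$ and $g^+=r(-\hat g+2e)$. Now use $\hat g\cdot e=\delta^2/2$. Every step has length at least $2r_0/\|H\|$. ∎

The loss never increases, which agrees with the reported stability of DAL. Whether DAL converges is decided by higher derivatives, which the principal flow omits.

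**Remark 2.1.** The variants DAL-$p$ use $h=2/\rho^p$. For $0\le p<1$ they have an ordinary threshold on convex quadratics. If $\lambda_0<1$, then $E^+\le E-(1-\lambda_0^{1-p})hr^2$ and convergence is linear. If $\lambda_0>1$, then $h\lambda_0\ge2\lambda_0^{1-p}>2$ and a nonzero top component diverges. We study $p=1$ from now on.

### 2.2 Minima and flatness

**Definition 2.1.** A local minimum $\theta^*$ is **regular** if the critical points near it form a submanifold $M$ whose tangent spaces are the kernels of $H$. We allow $M$ to be a point, and write $E^*=E(\theta^*)$. A regular minimum is **simple** if $\lambda_0$ is a simple eigenvalue there.

For least squares, every zero-loss point at which the Jacobian of the model has full row rank is regular.

**Definition 2.2.** A regular minimum is **first-order flat** if, for every vector $\zeta$ tangent to $M$, some unit top eigenvector $u$ satisfies $T[u,u,\zeta]\ge0$.

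The one-sided derivative of $\lambda_0$ along $\zeta$ is the maximum of $T[u,u,\zeta]$ over unit top eigenvectors. So the definition says that no direction along $M$ lowers the sharpness to first order. At a simple minimum it means $\nabla_M\lambda_0=0$, where $\nabla_M$ is the gradient along $M$.

**Remark 2.2.** The experiments of Rosca et al. (2023) cap the learning rate at 5. We study the uncapped rule. The two agree near any regular minimum whose nonzero eigenvalues exceed $2/5$.

## 3 A modified loss for DAL

Near a minimum, DAL jumps from one side of $M$ to the other. The cubic term in the change of the loss then alternates in sign and hides a smaller systematic change. A correction removes it.

**Definition 3.1.** The **modified loss** is $\tilde E=E-\frac{h^3}{12}T[g,g,g]$.

The correction is the inner product of $hg$ with $-\frac{h^2}{12}T[g,g]$, the third order non-principal term of Rosca et al. (2023).

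**Theorem 3.1.** Near a regular minimum and off $M$,
$$\tilde E^+-\tilde E=-\frac{r^2}{\rho}\Big|e+\frac{2r}{\rho^2}s(\hat g)\Big|^2-\frac{h^4}{24}Q[g^4]+O\big(r^3(\delta+r)^2\big).\tag{1}$$

To this order, misalignment and third derivatives can only lower $\tilde E$. The identity assumes neither an eigengap nor alignment of the gradient. All remaining proofs are in Appendix A.

**Theorem 3.2.** Every regular minimum $\theta^*$ has a neighborhood $U$ and constants $c,C>0$ with the following properties. Let $\theta_0\notin M$, suppose $\theta_0,\dots,\theta_t\in U$, and put $\Delta_t=E(\theta_t)-E^*$.

(a) We always have $\Delta_t\ge c/(t+\Delta_0^{-1})$.

(b) If $Q(\theta^*)[u^4]>0$ for every eigenvector $u$ of $H(\theta^*)$ with positive eigenvalue, then $\Delta_t\le C/(t+\Delta_0^{-1})$.

**Corollary 3.1.** Every run that converges to a regular minimum satisfies $\sum_t r_t^2=\infty$.

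This follows from (a), since $r^2$ is comparable to $E-E^*$. An oscillation of size $r$ moves the iterate along $M$ by about $r^2$ in a direction that lowers curvature (Arora et al., 2022; Damian et al., 2023). Under linear convergence these displacements are summable. Under DAL they are not, so the force behind them has to vanish on average at the limit.

## 4 The minima selected by DAL

**Definition 4.1.** At a simple regular minimum, the **damping coefficient** is
$$\beta=\frac{2\,Q[u_0^4]}{3\lambda_0}+\frac{|s(u_0)|^2}{\lambda_0^2}.$$

### 4.1 DAL stops only at flat minima

**Theorem 4.1.** Suppose that $E$ has a regular minimum.

(a) If a run converges to a regular minimum $\theta^*$, then $h_t\to2/\nu$ for a positive eigenvalue $\nu$ of $H(\theta^*)$. Every accumulation point of $\hat g_t$ is a $\nu$-eigenvector. For every $\zeta$ tangent to $M$, some unit $\nu$-eigenvector $u$ satisfies $T[u,u,\zeta]\ge0$.

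Moreover, Lebesgue almost every $\theta_0\in\mathbb R^D$ generates a run with the following two properties.

(b) If it converges to a regular minimum $\theta^*$, then $h_t\to2/\lambda_0(\theta^*)$ and $\theta^*$ is first-order flat.

(c) If $\theta^*$ is also simple, then $\nabla_M^2\lambda_0(\theta^*)\succeq0$ and $\beta(\theta^*)\ge0$.

The initialization need not be near a minimum. Part (b) allows a repeated top eigenvalue, where the sharpness need not be differentiable.

### 4.2 DAL reaches flat minima

For the converse, DAL may start near a minimum much sharper than its destination. It then follows the *sharpness flow* $\dot\psi=-\nabla_M\log\lambda_0(\psi)$.

**Theorem 4.2.** Let $\theta^*$ be a simple regular minimum that locally minimizes $\lambda_0$ on $M$, with $\beta(\theta^*)>0$. Let $\psi$ be a trajectory of the sharpness flow that consists of simple regular minima and converges to $\theta^*$. The constant trajectory is allowed. There is $K>0$ such that every $\theta_0$ close enough to $\psi(0)$ and satisfying
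$$|g\cdot u_0|\ge K|g|^2>0\tag{2}$$
generates a run converging to a simple regular minimum $\theta_\infty$, with
$$\lambda_0(\theta_\infty)=\lambda_0(\theta^*),\qquad h_t\to\frac{2}{\lambda_0(\theta^*)},\qquad t\,\big(E(\theta_t)-E^*\big)\to\frac{\lambda_0(\theta^*)}{4\beta(\theta_\infty)}.$$
Furthermore, $\theta_\infty\to\theta^*$ as $\theta_0\to\psi(0)$.

**Remark 4.1.** In a ball of radius $\eta$ about $\psi(0)$, condition (2) fails only inside a slab of width $O(\eta^2)$. The excluded fraction of the ball is therefore $O(\eta)$.

The two theorems match away from degenerate cases.

**Corollary 4.1.** Let $\theta^*$ be a simple regular minimum with $\beta\ne0$ that is not a degenerate critical point of $\lambda_0|_M$. The initializations from which DAL converges to $\theta^*$ have positive measure if and only if $\theta^*$ locally minimizes $\lambda_0$ on $M$ and $\beta>0$.

**Remark 4.2.** If $E=\frac12|\phi|^2$ with $\phi$ of degree two in the parameters, then $Q[u^4]=3|\nabla^2\phi[u,u]|^2$. Hence $\beta>0$ whenever $\nabla^2\phi[u_0,u_0]\neq0$. Factorized matrix sensing and two-layer linear networks have this form. The sign condition can also fail: $E(\theta)=\log\cosh\theta$ has $\beta<0$ at its minimum.

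## 5 DAL on linear networks

Let $E=\frac12\|W_L\cdots W_1-Y\|_F^2$ with $L\ge2$. Here $Y$ is an invertible $d\times d$ matrix with largest singular value $\sigma$, and all hidden widths are at least $d$. Among zero-loss points the sharpness is unbounded, and its least value is $L\sigma^{2-2/L}$ (Mulayoff & Michaeli, 2020).

**Theorem 5.1.** For almost every initialization, if DAL converges to a zero-loss point, then that point has the least possible sharpness $L\sigma^{2-2/L}$. If the limit is also simple, then
$$t\,E(\theta_t)\to\frac{3L^2\sigma^2}{8(L-1)(7L-11)}.\tag{3}$$
If $\sigma$ is a simple singular value, convergence to such a limit occurs from a nonempty open set of initializations.

With two layers and $d=1$, no convergence assumption is needed.

**Theorem 5.2.** Let $E(a,b)=\frac12(a\cdot b-1)^2$ with $a,b\in\mathbb R^m$. Every run with $a_0+b_0\ne0$ satisfies
$$a_t,\ b_t\to\frac{a_0+b_0}{|a_0+b_0|},\qquad t\,E(a_t,b_t)\to\frac12.$$
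In particular, this holds for almost every initialization.

The negative gradient flow conserves $|a|^2-|b|^2$ on this loss. DAL removes all of it, however large it is initially.

## 6 Future work

**Repeated eigenvalues.** Theorems 3.1, 3.2 and 4.1(a,b) need no eigengap, but Theorem 4.2 does. We have not proved convergence of the iterates to a non-isolated minimum with a repeated top eigenvalue. The case $\beta=0$ is also open.

**Other training settings.** Our results concern full-batch training and minima at finite parameter values. They do not cover minibatches, momentum, or cross entropy on separable data, and we report no experiments.

## 7 Related work

**Curvature-based learning rates.** DAL is twice the step size of Dai & Yang (2006), which converges on strictly convex quadratics. De Asmundis et al. (2013) showed that doubling the exact line search step aligns the gradient with the top eigenvector of a quadratic. Roulet et al. (2024) proposed the corresponding doubled step for deep learning. They observed that it can lower sharpness, and studied it in a simplified model.

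**Sharpness reduction through oscillation.** Arora et al. (2022) proved that normalized gradient descent with small perturbations tracks the sharpness flow over finite horizons as the learning rate tends to zero. Damian et al. (2023) identified the same cubic force at the edge of stability. The tangential update (5) below belongs to this line of work. What we add is the law of the oscillation amplitude under DAL, and the resulting description of its limits.

**Convergence to flat minima.** MacDonald et al. (2025) and MacDonald & Vidal (2026) prove convergence of the iterates to a flat minimum at rate $t^{-1/2}$ when the learning rate is exactly critical. In their setting, a smaller rate gives a suboptimally flat limit and a slightly larger one gives a two-cycle. Theorem 4.2 shows that DAL attains the critical behavior without tuning. Josz (2026) obtains convergence to flat minima for normalized gradient descent with small, slowly diminishing steps, given a suitable Lyapunov function. His examples include the loss of Theorem 5.2 with $m=1$. Caporali et al. (2026) bias gradient descent toward flatter interpolating minima with a Polyak-type step computed from the loss and gradient. DAL is a different rule and uses no loss values.

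**Techniques.** Our null set arguments follow the strategy of Lee et al. (2016). The DAL map is singular on $M$, so we prove the required cone estimates directly. The finite length argument adapts Absil et al. (2005). We claim no novelty for the landscape facts in Section A.8. They combine the convexity argument of Kempf & Ness (1979) with the structure of flattest minima in Mulayoff & Michaeli (2020) and MacDonald & Vidal (2026).

## 8 Conclusion

Balancing the update against the discretization drift keeps gradient descent at the edge of stability all the way to its limit. Near a regular minimum the loss cannot decay faster than $1/t$. For this reason DAL, from almost every initialization, can stop at such a minimum only if the sharpness is stationary there. At simple local minimizers of the sharpness, the coefficient $\beta$, when nonzero, decides whether DAL converges and gives the exact rate.

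## A Proofs

### A.1 Conventions and local geometry

We take $E^*=0$. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, are uniform near the regular minimum under discussion.

Near $\theta^*$, consider the set where the component of $g$ in the range of $H(\theta^*)$ vanishes. It is an analytic manifold that contains $M$ and has the same dimension, so $M$ is analytic. Write $\theta=y+n$, where $y=\pi(\theta)$ is the nearest point of $M$, and let $P_y$ project onto the tangent space at $y$. Then
$$g=H(y)n+\tfrac12T(y)[n,n]+O(|n|^3),\qquad E=\tfrac12n\cdot H(y)n+O(|n|^3).$$
The matrix $H(y)$ is positive definite on the normal space. Off $M$ we therefore have $r\asymp|n|$, $E\asymp r^2$ and $\rho\asymp1$. With $\dagger$ denoting the pseudoinverse,
$$n=H(y)^\dagger g+O(r^2),\qquad 2E/r^2=\hat g\cdot H(y)^\dagger\hat g+O(r).\tag{4}$$
The vector $n'=(I-hH(y))n$ is normal at $y$, so $\pi(y+n')=y$ and $D\pi(y+n')=P_y+O(r)$. Since $\theta^+=y+n'-\frac h2T(y)[n,n]+O(r^3)$,
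$$y^+=y-\tfrac h2P_yT(y)[n,n]+O(r^3).\tag{5}$$

### A.2 The modified loss: Theorems 3.1 and 3.2

Put $\xi=r/\rho$, $\tau=T[\hat g,\hat g,\hat g]$, $s=s(\hat g)$, $q=Q[\hat g^4]$ and $\varepsilon=\delta+r$. The step is $-2\xi\hat g$. Taylor expansion at $\theta$ gives
$$E^+-E=-\rho\xi^2\delta^2-\tfrac43\xi^3\tau+\tfrac23\xi^4q+O(r^5),\tag{6}$$
$$g^+/r=-\hat g+2e+(2\xi/\rho)(\tau\hat g+s)+O(r^2).$$
Taking the squared norm,
$$(r^+/r)^2=1+2\delta^2-4\xi\tau/\rho+O(r\varepsilon).\tag{7}$$
In particular $r^+\asymp r$, so $\theta^+\notin M$.

Let $j=e+\xi s/\rho$. Then $j=O(\varepsilon)$ and $\hat g\cdot j=\delta^2/2$. The next estimates need checking only for small $\varepsilon$, since $r^+/r$, $\rho$ and $\rho^+$ are bounded above and below. First,
$$r^+/r=1-2\xi\tau/\rho+O(\varepsilon^2),\qquad \hat g^+=-\hat g+2j+O(\varepsilon^2).$$
Next,
$$H^+\hat g^+=-\rho(\hat g-e)+2\xi(\tau\hat g+s)+2Hj+O(\varepsilon^2).$$
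Here $\hat g\cdot Hj=\rho(\hat g-e)\cdot j=O(\varepsilon^2)$, and the component of $H^+\hat g^+$ orthogonal to $\hat g$ is $O(\varepsilon)$. Hence $\rho^+/\rho=1-2\xi\tau/\rho+O(\varepsilon^2)$. The first order terms in $r^+/r$ and $\rho^+/\rho$ agree. Expanding $\tau^+$ as well, we obtain
$$\xi^+=\xi\big(1+O(\varepsilon^2)\big),\qquad \tau^+=-\tau+2\xi q+6s\cdot j+O(\varepsilon^2).\tag{8}$$

**Proof of Theorem 3.1.** We have $\tilde E=E-\frac23\xi^3\tau$. By (6) and (8),
$$\tilde E^+-\tilde E=-\rho\xi^2\delta^2-4\xi^3s\cdot j-\tfrac23\xi^4q+O(r^3\varepsilon^2).$$
The first two terms equal $-\rho\xi^2|e+2\xi s/\rho|^2$. This is (1). ∎

**Proof of Theorem 3.2.** (a) Let $V=\log r^2-2\xi\tau/\rho$. By (7) and (8),
$$V^+-V=\log(1+2\delta^2)+O(r\delta+r^2)\ge-Cr^2.$$
Since $e^V\asymp r^2\asymp E$, we get $e^{-V^+}\le e^{-V}+C$. Summing proves (a).

(b) Let $J=|e+2\xi s/\rho|$. Then $\varepsilon^2\le C(J^2+r^2)$, so for small $r$,
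$$\tilde E^+-\tilde E\le-\tfrac12\rho\xi^2J^2-\tfrac23\xi^4q+Cr^5.$$
By compactness there is $\delta_0>0$ such that $q\ge c$ whenever $\delta\le\delta_0$ and $\theta$ is near $\theta^*$. If instead $\delta>\delta_0$, then $J\ge\delta_0/2$. In both cases the right side is at most $-cr^4$. As $\tilde E=E(1+O(r))$, it follows that $1/\tilde E^+\ge1/\tilde E+c$. Summing proves (b). ∎

### A.3 Convergent runs: Theorem 4.1(a)

Let $\theta_t\to\theta^*$ and $R_t=\log(r_t^2/2E_t)$. This sequence is bounded. By (6) and (7),
$$R_{t+1}-R_t\ge\log(1+2\delta_t^2)-Cr_t.\tag{9}$$
If $\delta_t\to0$ and $\hat g_t\to u$ along a subsequence, then $u$ is an eigenvector of $H(\theta^*)$ with some eigenvalue $\nu>0$. By (4), $R_t\to\log\nu$ along that subsequence.

Let $a$ be a number that is not the logarithm of a positive eigenvalue. By the previous observation, there is $\eta>0$ such that, for large $t$, $|R_t-a|\le\eta$ implies $\delta_t\ge\eta$. By (9), it then implies $R_{t+1}>R_t$. Also $R_{t+1}\ge R_t-\eta$ for all large $t$. So eventually $R_t\ge a$ implies $R_{t+1}\ge a$.

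Thus $a$ cannot lie strictly between $\liminf R_t$ and $\limsup R_t$. Only finitely many values of $a$ were excluded, so $R_t$ converges. Now (9) gives $\delta_t\to0$. All accumulation points of $\hat g_t$ are eigenvectors for the single eigenvalue $\nu=\exp(\lim R_t)$, and $h_t\to2/\nu$.

By (4), the accumulation points of $n_t/|n_t|$ are also $\nu$-eigenvectors. Suppose a tangent vector $\zeta$ had $T[u,u,\zeta]<0$ for all unit $\nu$-eigenvectors $u$. Then (5) would give $\zeta\cdot(y_{t+1}-y_t)\ge cr_t^2$ for large $t$. Since $y_t$ converges, this contradicts Corollary 3.1. ∎

### A.4 Lower eigenvalues are avoided: Theorem 4.1(b)

**Lemma A.1.** If $E$ has a regular minimum, then almost every point generates a run, and preimages of null sets under $F$ are null.

*Proof.* The zero set of a nonzero analytic function on $\mathbb R^D$ is null. This applies to the complement of $\Omega$. It now suffices to show that $\det DF\ne0$ almost everywhere.

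We have $DF=I-hA$, where $A=H+g(\nabla\log h)^\top$ and
$$r\,\nabla\log h=H\hat g-\rho^{-2}\big(H^3\hat g+rT[\hat g,H\hat g]\big).$$
The function $\det(I-hA)\det(I+hA)=\det(I-h^2A^2)$ is an analytic function on $\mathbb R^D$ divided by powers of $|g|^2$ and $|Hg|^2$. We show that it is not identically zero.

Approach a regular minimum $\theta^*$ along an eigenvector for its smallest positive eigenvalue $\mu$. Then $r\nabla\log h\to0$, so $h^2A^2\to4H(\theta^*)^2/\mu^2$. The eigenvalues of this limit are $0$ or at least $4$, so the determinant has a nonzero limit. ∎

Fix a regular minimum $p$ and a positive eigenvalue $\nu<\lambda_0(p)$. For small $\eta$, let
$$\mathcal K=\{\theta\in\Omega:\ |\theta-p|<\eta,\ |(H(p)-\nu I)\hat g|<\eta\}.$$
For $\theta,\theta'\in\mathcal K$ we have $h=2/\nu+O(\eta)$ and
$$\rho^2-\rho'^2=(\hat g-\hat g')\cdot(H^2-\nu^2I)(\hat g+\hat g')+O(|\theta-\theta'|).$$
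The first term is $O(\eta)|\hat g-\hat g'|$. Moreover $r'|\hat g-\hat g'|\le2|g-g'|$ and $r'=O(\eta)$. Hence $r'|h-h'|=O(\eta)|\theta-\theta'|$, and
$$F(\theta)-F(\theta')=\Big(I-\frac2\nu H(p)\Big)(\theta-\theta')+O(\eta)|\theta-\theta'|.$$

Let $X$ be the span of the eigenvectors with eigenvalues above $\nu$. The symmetric matrix on the right strictly expands $X$ and has norm at most one on $X^\perp$. Consider differences $\theta-\theta'$ whose $X$ component is at least as long as their $X^\perp$ component. For small $\eta$, one step preserves this property and lengthens the $X$ component by a fixed factor greater than one.

Since $\mathcal K$ is bounded, each translate of $X$ contains at most one point whose run stays in $\mathcal K$. These points form a Borel set, which is null by Fubini's theorem.

Suppose a run converges to $p'$ with limiting eigenvalue $\nu'$, where $(p',\nu')$ is close enough to $(p,\nu)$. By part (a), it eventually stays in $\mathcal K$. Countably many such neighborhoods cover all pairs $(p,\nu)$ with $\nu<\lambda_0(p)$. Lemma A.1 shows that the corresponding initializations form a null set. Outside it $\nu=\lambda_0$, and part (a) gives first-order flatness. ∎

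### A.5 A normal form at simple minima

Near a simple regular minimum $\theta^*$, write $\lambda(y)$ and $u(y)$ for the top eigenpair at $y\in M$. Both are analytic. Let $N_y$ be the span of the other eigenvectors with positive eigenvalues, identified with a fixed Euclidean space by an analytic orthonormal frame. Put $w(y)=-\frac12H(y)^\dagger s(u(y))\in N_y$, and write
$$\theta=y+x\big(u(y)+xw(y)+v\big),\qquad x\in\mathbb R,\ v\in N_y.$$
For $x\ne0$ this is an analytic change of variables. The next lemma shows that DAL extends analytically to $x=0$ in these variables.

**Lemma A.2.** Near $(\theta^*,0,0)$ one can replace $x$ by an analytic coordinate $z=x(1+O(|x|+|v|))$ such that $\tilde E=\frac12\lambda(y)z^2$, the ratio $z^+/z$ is negative, and
$$y^+=y-z^2\mathcal Y,\qquad \log|z^+/z|=-b(y)z^2+\mathcal Z,\qquad v^+=B(y)v+\mathcal V.\tag{10}$$
All functions on the right are analytic in $(y,z,v)$, we have $\|B\|<1$, and
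$$\mathcal Y(y,0,0)=\nabla_M\log\lambda,\qquad \mathcal Z=O(|z|^3+|z||v|+|v|^2),\qquad \mathcal V=O(z^2+|v|^2).$$
At critical points of $\lambda$, we have $b=\beta$.

*Proof.* We have $g=xG$ with $G$ analytic and $G(y,0,v)=\lambda u+H(y)v$. So $h=2|G|/|HG|$ is analytic, and it equals $2/\lambda+O(|v|^2)$ at $x=0$. Consequently $y^+$ and $n^+/x$ are analytic. At $x=0$,
$$n^+/x=-(u+Bv)+O(|v|^2),\qquad B=(2H(y)/\lambda-I)|_{N_y}.$$
The matrix $B$ is symmetric with eigenvalues in $(-1,1)$. It follows that $x^+/x$ and $v^+$ are analytic, and that $v^+=Bv+O(|v|^2)$ at $x=0$.

At $v=0$, the choice of $w$ gives
$$g=\big(\lambda x+\tfrac12T[u,u,u]x^2\big)u+\tfrac12x^2P_yT[u,u]+O(x^3).\tag{11}$$
By (5), $n^+=x'u+x^2w+O(x^3)$ for some $x'=-x+O(x^2)$. Since $y^+-y=O(x^2)$, this gives $v^+=O(x^2)$ at $v=0$. Taylor's theorem now yields the equation for $v$. The equation for $y$ follows from (5) and $P_yT[u,u]=\nabla_M\lambda$.

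The function $2\tilde E/(\lambda x^2)$ is analytic and equals one at $x=v=0$. Define $z$ as $x$ times its square root. Then
$$\log|z^+/z|=\tfrac12\log(\tilde E^+/\tilde E)-\tfrac12\log\big(\lambda(y^+)/\lambda(y)\big)$$
is analytic. It is $O(z^2+|v|^2)$ by (1), because $\delta=O(|z|+|v|)$. So it has the stated form.

Finally, let $y$ be critical, $v=0$ and $x>0$. By (11), $\hat g=u+O(x^2)$ and $\xi=x+O(x^2)$. Also $H\hat g=\lambda u+xT[u,u]+O(x^2)$, so $e=-xs(u)/\lambda+O(x^2)$. Now (1) reads $\tilde E^+-\tilde E=-\lambda\beta x^4+O(x^5)$. Since $y^+-y=O(x^3)$, we conclude that $b=\beta$. ∎

On a small enough box about $(\theta^*,0,0)$, there is $\kappa<1$ with $\|\partial_vv^+\|\le\kappa^2$, $|v^+|\le\kappa^2|v|+Cz^2$ and $(z^+)^2\ge\kappa z^2$. Thus
$$|v^+|/(z^+)^2\le\kappa\,|v|/z^2+C_0.\tag{12}$$
Call $\{|v|\le K_1z^2\}$ the *tube*, where $K_1=2C_0/(1-\kappa)$. While a run stays in the box, it enters the tube within $O(\log(2+|v_0|/z_0^2))$ steps and does not leave it. In the tube,
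$$y^+=y-z^2\nabla_M\log\lambda+O(|z|^3),\qquad (z^+)^{-2}=z^{-2}+2b(y)+O(|z|).\tag{13}$$

Suppose a run converges to $\theta^*$ with $\nu=\lambda_0$. By Theorem 4.1(a), $\theta^*$ is critical for $\lambda$ and $(z_t,v_t)\to0$. So the run eventually lies in the tube, and (13) gives $z_t^{-2}/t\to2\beta(\theta^*)$. Therefore
$$\beta(\theta^*)\ge0,\qquad\text{and}\qquad tE_t\to\frac{\lambda_0(\theta^*)}{4\beta(\theta^*)}\ \text{ if }\beta(\theta^*)>0.\tag{14}$$

### A.6 Saddles of the sharpness are avoided: Theorem 4.1(c)

By part (b) and (14), it remains to exclude critical points $p$ of $\lambda$ with $\beta(p)\ge0$ at which $\nabla_M^2\log\lambda$ has smallest eigenvalue $-\mu<0$.

Chart $M$ by orthogonal projection onto its tangent space at $p$. Split $y=(y_1,y_2)$, with $y_1$ in the eigenspace of $-\mu$. The other eigenvalues are at least $-\mu'$ for some $\mu'\in[0,\mu)$. Let $\mathcal N$ be the part of the tube with $|y|<\eta$ and $0<|z|<\eta$, and put $\ell=\log|z|$. Differentiating (10) where $|y|,|z|<\eta$ and $|v|\le2K_1z^2$ gives
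$$\begin{aligned}
&\partial_yy^+=I-z^2\big(\nabla_M^2\log\lambda(p)+O(\eta)\big),&&\partial_\ell y^+=O(\eta z^2),&&\partial_vy^+=O(z^2),\\
&\partial_y\ell^+=O(z^2),&&0\le\partial_\ell\ell^+\le1+C\eta z^2,&&\partial_v\ell^+=O(|z|),\\
&\partial_yv^+=O(z^2),&&\partial_\ell v^+=O(z^2),&&\|\partial_vv^+\|\le\kappa.
\end{aligned}$$
The bound on $\partial_\ell\ell^+$ uses $b(p)\ge0$.

Take two runs that stay in $\mathcal N$ and initially differ only in $y_1$. Their $z$ coordinates have the same sign at each time. Write $\Delta$ for their difference, $d=|\Delta y_1|$, and $z$ for the coordinate of the first run. We claim that, for suitable constants $A,A'$,
$$|\Delta y_2|\le d,\qquad|\Delta\ell|\le Ad,\qquad|\Delta v|\le A'z^2d\tag{15}$$
at all times. This holds initially.

Assume (15) at some time. Below, $o(1)$ refers to $\eta\to0$ with $A,A'$ fixed. Along the segment joining the two points in the coordinates $(y,\ell,v)$, the value of $z$ varies by a factor $1+o(1)$. The derivative bounds therefore apply on it. For a constant $C_2>0$ independent of $A,A'$, they give
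$$\begin{aligned}
d^+&\ge\big(1+(\mu-o(1))z^2\big)d,&|\Delta y_2^+|&\le\big(1+(\mu'+o(1))z^2\big)d,\\
|\Delta\ell^+|&\le\big(A+(C_2+o(1))z^2\big)d,&|\Delta v^+|&\le\big(\kappa A'+C_2(1+A)\big)z^2d.
\end{aligned}$$
Choose $A=2C_2/\mu$, then $A'=2C_2(1+A)/(1-\kappa)$, and then $\eta$ small. Since $(z^+/z)^2=1+o(1)$, the inequalities (15) persist, and $d^+\ge(1+\mu z^2/2)d$.

Theorem 3.2(a) gives $\sum z_t^2=\infty$, while $d\le2\eta$. Hence $d=0$ initially. By Fubini's theorem, the points whose runs stay in $\mathcal N$ form a null set.

A run that converges with $\nu=\lambda_0$ to a point of $M$ near $p$ eventually stays in $\mathcal N$. A countable cover of the possible points $p$, together with Lemma A.1, finishes the proof. ∎

### A.7 Convergence: Theorem 4.2

The quantities $|z|$, $|v|$ and $b$ do not depend on the sign of $u$ or on the frame. The closure of $\psi$ is compact, so (12) and (13) hold along it with uniform constants. Here $o(1)$ refers to $\theta_0\to\psi(0)$.

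**Step 1: the initial steps move little.** By (6) and (7), $E^+\le(1+Cr)E$ and $r^+\ge(1-Cr)r$. Fix any $A>0$. For small $r_0$, induction shows that during the first $A\log(1/r_0)$ steps,
$$E_t\le2E_0,\qquad r_0/2\le r_t\le C_1r_0,\qquad|\theta_t-\theta_0|=o(1).$$
The constant $C_1$ does not depend on $A$.

**Step 2: the gradient aligns.** Let $\alpha=|\hat g\cdot u_0(\theta)|$ and $k=\rho/\lambda_0(\theta)\in[c,1]$. Since $H\succeq-CrI$, we have $H^2\preceq\lambda_0H+CrI$. Hence
$$\delta^2/2=1-\hat g\cdot H\hat g/\rho\le1-k+Cr.$$
Also $g^+\cdot u_0(\theta^+)=(1-2/k)\,g\cdot u_0(\theta)+O(r^2)$. With (7), these give
$$\alpha^+\ge\Gamma(k)\alpha-C_3r,\qquad\Gamma(k)^2=\frac{1+4(1-k)/k^2}{1+4(1-k)}.$$

By (4), we can fix $\eta>0$ so that $\alpha>1-\eta$ puts the iterate in the box of Section A.5 when $r$ is small. If $\alpha\le1-\eta$, the eigengap keeps $k$ away from one, so $\Gamma(k)\ge1+2\gamma$ for a fixed $\gamma>0$.

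Set $K=C_1C_3/\gamma$. Condition (2) says $\alpha_0\ge Kr_0$. By induction, $\alpha^+\ge(1+\gamma)\alpha$ until $\alpha>1-\eta$. This takes $O(\log(1/r_0))$ steps.

From then on $v$ stays in the box, because $|v^+|\le\kappa^2|v|+Cz^2$ and $|z|\asymp r_0$. By (12), another $O(\log(1/r_0))$ steps bring the run into the tube. Step 1 covers both stages when $A$ is large enough. We restart the clock there, with $y_0=\psi(0)+o(1)$ and $z_0=o(1)$.

**Step 3: the run follows the sharpness flow.** Fix $S>0$ and put $S_t=\sum_{i<t}z_i^2$. While $S_t\le S+1$ and $y_t$ stays near $\psi$, (13) gives $\big|\log|z_t/z_0|\big|\le CS_t$. So $z_t=o(1)$ uniformly.

The equation for $y$ is then an Euler scheme for the sharpness flow, with steps $z_t^2$ and errors $o(1)z_t^2$. The discrete Grönwall inequality gives $y_t=\psi(S_t)+o(1)$, so $y_t$ does stay near $\psi$. Since $|z_t/z_0|$ is bounded below, $S_t$ reaches $S$. Taking $S$ large, the run arrives arbitrarily close to $\theta^*$ inside the tube.

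**Step 4: the run converges.** Near $\theta^*$ we have $f=\log(\lambda/\lambda(\theta^*))\ge0$ and $b\ge c$. By (13),
$$f^+\le f-\tfrac12z^2|\nabla_Mf|^2+Cz^4,\qquad(z^+)^2\le z^2-cz^4.$$
For a large constant $C_4$, the function $\Phi=f+C_4z^2$ therefore satisfies
$$\Phi-\Phi^+\ge\tfrac14z^2\big(|\nabla_Mf|+|z|\big)^2.\tag{16}$$

The inequality of Łojasiewicz (1965) states that, near a zero of an analytic function $f$, one has $|f|^\vartheta\le C|\nabla f|$ for some $\vartheta\in[\frac12,1)$. Applied on $M$, it gives $\Phi^\vartheta\le C(|\nabla_Mf|+|z|)$. By concavity, (16) and (13),
$$\Phi^{1-\vartheta}-(\Phi^+)^{1-\vartheta}\ge cz^2\big(|\nabla_Mf|+|z|\big)\ge c'|y^+-y|.$$
So the remaining length of the path $y_t$ is at most $C\Phi^{1-\vartheta}$, which Step 3 makes arbitrarily small. By induction the run never leaves the neighborhood, and $y_t$ converges to a point $\theta_\infty$ close to $\theta^*$. Also $z_t\to0$ and $v_t\to0$, so $\theta_t\to\theta_\infty$ with $\nu=\lambda_0$.

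Theorem 4.1(a) gives $\nabla_Mf(\theta_\infty)=0$. The Łojasiewicz inequality then gives $f(\theta_\infty)=0$. The rate is (14). ∎

### A.8 Deep linear networks: Theorem 5.1

After orthogonal changes of input and output, assume $Y=\mathrm{diag}(\sigma_1,\dots,\sigma_d)$ with $\sigma_i>0$ and $\sigma_1=\sigma$. Put $\omega=\sigma^{1/L}$. At a zero-loss point, the derivative of the product with respect to $W_L$ is onto. So the point is regular, and
$$\lambda_0=\max_{\|Z\|_F=1}\sum_{l=1}^L\|G_l(Z)\|_F^2,\qquad G_l(Z)=(W_L\cdots W_{l+1})^\top Z\,(W_{l-1}\cdots W_1)^\top.$$

**The lower bound.** Let $\mathbf e$ be the first coordinate vector, $a_l=(W_L\cdots W_{l+1})^\top\mathbf e$ and $b_l=W_l\cdots W_1\mathbf e$. Then $a_l\cdot b_l=\sigma$. Taking $Z=\mathbf e\mathbf e^\top$ and applying the AM–GM and Cauchy–Schwarz inequalities,
$$\lambda_0\ge\sum_{l=1}^L|a_l|^2|b_{l-1}|^2\ge L\prod_{l=1}^{L-1}\big(|a_l||b_l|\big)^{2/L}\ge L\omega^{2L-2}.\tag{17}$$
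Let $W^\circ$ be the point whose layers all equal $Y^{1/L}$, padded with zeros. Its nonzero Hessian eigenvalues are $\sum_l\sigma_i^{2(L-l)/L}\sigma_j^{2(l-1)/L}$ for $1\le i,j\le d$. So $W^\circ$ attains the bound, and it is simple if $\sigma$ is.

**First-order flat points attain the bound.** Invertible matrices $A_l$, with $A_0=A_L=I$, act on zero-loss points by $W_l\mapsto A_lW_lA_{l-1}^{-1}$. Orthogonal matrices preserve $\lambda_0$. For $A_l=e^{xX_l}$ with $X_l$ symmetric, $G_l(Z)$ becomes $e^{-xX_l}G_l(Z)e^{xX_{l-1}}$. Its squared norm is a nonnegative combination of exponentials in $x$. Hence $\lambda_0$ is convex in $x$. By the polar decomposition, a first-order flat point minimizes $\lambda_0$ on its whole orbit.

The closure of every orbit contains $W^\circ$. Indeed, since $Y$ is invertible, layer $l$ splits as
$$\mathrm{im}(W_l\cdots W_1)\oplus\ker(W_L\cdots W_{l+1}),$$
and the weights respect these splittings. Suitable bases make the first blocks equal to $Y^{1/L}$. Rescaling the second summand in layer $l$ by $\eta^l$ multiplies the second blocks by $\eta$, which we send to zero. So first-order flat points have sharpness $L\omega^{2L-2}$, and Theorem 4.1(b) proves the first claim.

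**The damping coefficient.** Equality in (17) forces $a_l$ and $b_l$ to be positive multiples of one unit vector $p_l$, and forces $|a_l||b_{l-1}|=\omega^{L-1}$. Hence $W_lp_{l-1}=\omega p_l$ and $W_l^\top p_l=\omega p_{l-1}$.

Let $u=(p_lp_{l-1}^\top/\sqrt L)_l$. Along the line $W+xu$ the gradient is parallel to $u$, and
$$E(W+xu)=\tfrac12\big((\omega+x/\sqrt L)^L-\sigma\big)^2.$$
Thus $u$ is a top eigenvector, $s(u)=0$, and $Q[u^4]=(L-1)(7L-11)\omega^{2L-4}>0$. Substituting in (14) gives (3). Theorem 4.2, applied at $W^\circ$, gives the open set. ∎

### A.9 Global convergence: Theorem 5.2

Put $p=(a+b)/2$, $q=(a-b)/2$, $A=|p|^2$, $B=|q|^2$, $N=2(A+B)$ and $f=a\cdot b-1=A-B-1$. The gradient is $f\,(b,a)$, and $H$ maps $(b,a)$ to $N\,(b,a)+f\,(a,b)$. Therefore
$$\rho^2=N^2+5f^2+4f=(3f+2)^2+16AB.$$
With $k=2f/\rho$, the update is $p^+=(1-k)p$ and $q^+=(1+k)q$. We always have $k<2/3$, so the direction of $p$ never changes.

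**The run enters $\{A\ge2/3\}$ and stays there.** If $A<2/3$, then $f<-1/3$ and $B\le|f|$. So $\rho\le N+|f|\le7|f|$, and $|p^+|\ge\frac97|p|$. As $p_0\ne0$, the run reaches the region.

If $f<0$, then $A$ increases. If $f>0$, then $k\le2f/(3f+2)$ and $A\ge1+f$, so
$$A^+\ge\frac{(1+f)(f+2)^2}{(3f+2)^2}>\frac23.$$
The last inequality is equivalent to $3f^3-3f^2+4>0$.

**The imbalance vanishes.** In this region $|k|<1$. This is clear for $f>0$. For $f<0$, use $N=4A-2f-2\ge\frac23-2f$ to obtain
$$\rho^2-4f^2\ge5f^2+\tfrac43f+\tfrac49>0.$$
Hence $A^+B^+=(1-k^2)^2AB\le AB$, and $B$ is bounded. So is $A$: it decreases when $f>0$, and $A^+\le4(1+B)$ when $f<0$. Thus $\rho$ is bounded.

Suppose $\sum k_t^2<\infty$. Then $\sum f_t^2<\infty$, so $A_t-B_t\to1$. The product $A_tB_t$ converges, and $p_t,q_t$ are only rescaled by positive factors. So the run converges to a regular minimum with summable loss, contradicting Theorem 3.2(a). Therefore $\sum k_t^2=\infty$, which gives $A_tB_t\to0$ and $B_t\to0$.

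**The balanced dynamics converge.** At $B=0$, the quantity $x=\sqrt A$ is updated by $\varphi(x)=x(x^2+1)/(3x^2-1)$. By continuity, the set $\Lambda$ of accumulation points of $\sqrt{A_t}$ is compact and satisfies $\varphi(\Lambda)=\Lambda$. For $\chi(x)=(x-1)/(3x-1)$, direct computation gives
$$\chi(\varphi(x))=\chi(x)\,\frac{3x^3-7x^2-x+1}{3x^3-3x^2+3x+1}.$$
The denominator minus the numerator is $4x(x+1)$. Their sum is $2(x-1)^2(3x+1)$. So $|\chi(\varphi(x))|<|\chi(x)|$ for all $x\ge\sqrt{2/3}$ with $x\ne1$.

A point of $\Lambda$ that maximizes $|\chi|$ has a preimage in $\Lambda$. This forces $\Lambda=\{1\}$. Hence $q_t\to0$ and $p_t\to p_0/|p_0|$, which is the stated limit.

The Hessian at the limit has only one positive eigenvalue, so $\nu=\lambda_0$ and (14) applies. Section A.8 gives $\lambda_0=2$ and $\beta=1$, so $tE_t\to\frac12$. By Lemma A.1, almost every initialization generates a run. ∎
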